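# Optimal rates of approximation of real-valued boolean functions by perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_f$ be the sum of the absolute values of the Fourier coefficients of $f:\{0,1\}^d\to\mathbb R$. We prove that one hidden layer of $O(\sqrt d\,B_f^2/\varepsilon^2)$ perceptrons approximates $f$ with root mean square error $\varepsilon$, for every sigmoidal activation function and every distribution of inputs. This order is the best possible jointly in $d$ and $\varepsilon$. For Heaviside perceptrons with unrestricted weights and uniform inputs, the class $B_f\le B$ requires $\Omega(\sqrt d\,B^2/\varepsilon^2)$ units whenever $\varepsilon/B$ lies between $d^{-1/4}\sqrt{\log d}$ and a small constant. Up to a factor $\log^2(B/\varepsilon)$, the lower bound extends to exponentially small errors.

## 1 Introduction

The theorems of Jones [7] and Barron [2] describe classes of functions which networks with $n$ hidden units approximate at the rate $1/\sqrt n$. The exponent does not involve the number $d$ of inputs, but the constant in front of it may. When $d$ is large, this constant decides how many units are needed.

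For boolean inputs, Hlaváčková and Kůrková [6] obtained a bound of order $d^2B_f^2/\varepsilon^2$ on the number of sigmoidal perceptrons. Kůrková, Savický and Hlaváčková [9] lowered it to order $dB_f^2/\varepsilon^2$. Kane and Williams [8] proved that $\Theta(\sqrt d)$ gates are necessary and sufficient for a depth-two threshold circuit to compute a single parity on 99% of inputs. Applying their construction to a sample of Fourier terms gives order $\sqrt{d\log(B_f/\varepsilon)}\,B_f^2/\varepsilon^2$ for the uniform distribution. We know of no earlier bounds that match in both $d$ and $\varepsilon$.

We show that $(2\sqrt d+2)\lceil H/\varepsilon^2\rceil$ perceptrons suffice under any distribution, where $H>\frac43B_f^2-\|f\|^2$. The proof combines the sampling argument of Maurey (see [2]) with randomly oriented truncated parities, which Ardeshir, Hsu and Sanford [1] used to represent one parity by ReLU networks.

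Our main contribution is the matching lower bound, which puts no restriction on the weights. We construct a function whose second differences at every point form a matrix of inner products. The second differences of a network form a linear combination of "greater than" matrices. We separate the two by an argument from communication complexity, a method that Nisan [10] applied to threshold circuits. Its starting point is the lower bound for the gap Hamming distance problem of Chakrabarti and Regev [4], as proved by Sherstov [12]. That bound concerns matrices of exponential size, and an additional step transfers it to random submatrices of polynomial size. For very small errors we adapt instead the restriction and counting argument of [8], at the price of a logarithmic factor.

## 2 The worst-case approximation error

Logarithms are to base 2, $\oplus$ is addition modulo 2, and all unspecified constants are absolute. For $u\in\{0,1\}^d$ put $\chi_u(x)=(-1)^{u\cdot x}$. Every $f:\{0,1\}^d\to\mathbb R$ has a unique expansion $f=\sum_u\tilde f(u)\chi_u$, and $B_f=\sum_u|\tilde f(u)|$. For a probability distribution $\mu$ put $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. We omit $\mu$ when it is uniform.

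The earlier bounds are quoted above in this normalization. The estimate printed in [6] is $\lceil(2d+1)^2H/\varepsilon^2\rceil$ with $H>B_f^2-\|f\|^2$. Taken literally, it would approximate a parity by one unit. We read it as the bound of order $d^2B_f^2/\varepsilon^2$ which its proof gives.

We call $\sigma:\mathbb R\to[0,1]$ *sigmoidal* if its limits at $-\infty$ and $+\infty$ are $0$ and $1$. An example is the *Heaviside function* $\vartheta$, the indicator of $[0,\infty)$. Let $\mathcal P_d^n(\sigma)$ be the set of functions $\sum_{l=1}^nw_l\sigma(v_l\cdot x+b_l)$ on $\{0,1\}^d$ with arbitrary real parameters. Define
$$\mathcal E(d,n)=\sup_{B_f\le1}\ \inf_{g\in\mathcal P_d^n(\vartheta)}\|f-g\| .$$
This quantity is nondecreasing in $d$. Indeed, variables on which $f$ does not depend can be fixed in $g$ so that the error does not increase.

## 3 Littlewood–Offord theorem and related estimates

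We use three published results. The first is Erdős' form [5] of the Littlewood–Offord inequality.

**Theorem 3.1 (Erdős)** *Let at least $r\ge1$ coordinates of $v\in\mathbb R^d$ have absolute value at least $a>0$, and let $x$ be uniform in $\{0,1\}^d$. Then $v\cdot x$ lies in a given half-open interval of length $a$ with probability at most $r^{-1/2}$.*

The second is the small ball estimate in [11, Corollary 2.4], credited there to Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann. We state it for projections, with $|\cdot|$ denoting the Euclidean norm.

**Theorem 3.2** *There is $c_0>0$ such that for every orthogonal projection $\Pi$ of rank $r$ in $\mathbb R^m$ and every $y\in\mathbb R^m$, a uniform $X\in\{0,1\}^m$ satisfies $|\Pi X-y|<\sqrt r/4$ with probability at most $2e^{-c_0r}$.*

The third is [8, Lemma 1.1].

**Theorem 3.3 (Kane, Williams)** *There is $C_0\ge1$ with the following property. Divide $d$ variables into $k$ blocks of equal size. Leave one uniformly chosen variable of each block free, and fix all others uniformly at random. Then a given Heaviside perceptron remains nonconstant with probability at most $C_0k/\sqrt d$.*

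We also use Hoeffding's inequality and the standard count of faces of a hyperplane arrangement: $J$ affine functions on $\mathbb R^L$ take at most
$$\sum_{i\le L}2^i\binom Ji\le(2J+1)^L\tag{1}$$
sign patterns in $\{-,0,+\}^J$.

## 4 Upper bounds on rates of approximation by perceptron networks

The usual representation of a parity takes about $d$ perceptrons. A bounded unbiased estimate of it, formed as in [1], takes far fewer.

**Proposition 4.1** *For every $u\in\{0,1\}^d$ there is a random function $\phi_u$, computable by at most $2\sqrt d+2$ Heaviside perceptrons, such that for every $x$*
$$\mathbb E\phi_u(x)=\chi_u(x),\qquad\mathbb E\phi_u(x)^2\le\tfrac43,\qquad|\phi_u(x)|\le\tfrac43 .$$

**Proof:** Choose $a\in\{0,1\}^d$ uniformly and put $D(x)=\sum_iu_i(x_i\oplus a_i)$. For fixed $a$ this is an affine function of $x$. For fixed $x$ it is binomial with parameters $t=\sum_iu_i$ and $1/2$. Let $W$ be the set of integers at distance less than $\sqrt d$ from $t/2$. The probability $\gamma$ that $D(x)\in W$ does not depend on $x$, and $\gamma\ge3/4$ by Chebyshev's inequality. Hence
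$$\phi_u(x)=\gamma^{-1}\chi_u(x)\,\mathbf 1[D(x)\in W]$$
satisfies the three relations.

Since $\chi_u(x)=\chi_u(a)(-1)^{D(x)}$, the function $\phi_u$ is a step function of $D$ vanishing outside $W$. It has at most $|W|+1\le2\sqrt d+2$ jumps, and each takes one perceptron. □

The second part of the next theorem uses the union bound over the cube, as in Bruck and Smolensky [3].

**Theorem 4.2** *Let $\sigma$ be sigmoidal, $f:\{0,1\}^d\to\mathbb R$ and $\varepsilon>0$.*

*(i) For every distribution $\mu$ and every $H>\frac43B_f^2-\|f\|_\mu^2$ there is a network $g$ with at most $(2\sqrt d+2)\lceil H/\varepsilon^2\rceil$ $\sigma$-perceptrons such that $\|f-g\|_\mu<\varepsilon$.*

*(ii) There is a network $g$ with at most $(2\sqrt d+2)\lceil3(d+1)B_f^2/\varepsilon^2\rceil$ $\sigma$-perceptrons such that $|f(x)-g(x)|<\varepsilon$ for all $x$.*

**Proof:** We may assume $f\ne0$. Choose $u$ with probability $|\tilde f(u)|/B_f$ and put $\Phi=B_f\,\mathrm{sgn}(\tilde f(u))\,\phi_u$. Then $\mathbb E\Phi(x)=f(x)$ and $\mathbb E\Phi(x)^2\le\frac43B_f^2$. The average $g$ of $k$ independent copies of $\Phi$ therefore satisfies
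$$\mathbb E\|f-g\|_\mu^2\le\frac{\frac43B_f^2-\|f\|_\mu^2}{k}.$$
Taking $k=\lceil H/\varepsilon^2\rceil$ proves (i) for $\vartheta$.

By Hoeffding's inequality, $|f(x)-g(x)|\ge\varepsilon$ has probability at most $2\exp(-9k\varepsilon^2/(32B_f^2))$. This is less than $2^{-d}$ when $k\ge3(d+1)B_f^2/\varepsilon^2$, which proves (ii) for $\vartheta$.

A small increase of the biases makes all arguments $v\cdot x+b$ nonzero on the cube without changing $g$. Then $\sigma(r(v\cdot x+b))\to\vartheta(v\cdot x+b)$ as $r\to\infty$. The cube is finite and the inequalities are strict, so both statements pass to $\sigma$. □

**Corollary 4.3** *For all positive integers $d,n$ we have $\mathcal E(d,n)\le4(1+n/\sqrt d)^{-1/2}$.*

**Proof:** Put $K=1+n/\sqrt d$. If $K\le16$, take $g=0$. Otherwise $k=\lfloor n/(4\sqrt d)\rfloor\ge K/8$, and we apply (i) with $H=2$ and $\varepsilon^2=2/k$. □

## 5 Approximation of inner products by comparison matrices

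For $s\in\{-1,1\}^m$ and $X,Y\in\{0,1\}^m$ put $\langle X,Y\rangle_s=\sum_ks_kX(k)Y(k)$, where $X(k)$ is the $k$-th coordinate of $X$. The *density* of $U\subseteq\{0,1\}^m$ is $2^{-m}|U|$. We first need a variant of the rectangle bound of [4, 12]. Its proof follows Sherstov's selection of nearly orthogonal vectors.

**Proposition 5.1** *There are $\delta\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, $s\in\{-1,1\}^m$, $t\in\mathbb R$, and let $U,V\subseteq\{0,1\}^m$ have density at least $2^{-\delta m}$. Then more than a fraction $\delta$ of the pairs $(X,Y)\in U\times V$ satisfy $|\langle X,Y\rangle_s-t|>\delta\sqrt m$.*

**Proof:** We take $\delta<1/576$ small in terms of $c_0$, and then $m_0$ large. Call the pairs in the statement *bad*, and suppose that their fraction is at most $\delta$. At least half of the elements of $U$ are bad with at most a fraction $2\delta$ of $V$.

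Among these elements choose successively $X_1,\dots,X_k$, where $k=\lfloor m/2\rfloor$, each at distance at least $\sqrt m/6$ from the span of its predecessors. This is possible because each span has codimension at least $m/2$. By Theorem 3.2 the points too close to it have density at most $2e^{-c_0m/2}<2^{-\delta m-1}$.

At least half of the elements of $V$ are bad with at most $4\delta k$ of the $X_i$. There are at most $2^{h_2(4\delta)m}$ such sets of indices, where $h_2$ is the binary entropy. So the set of bad indices is the same for all elements of some $V'\subseteq V$ of density at least
$$2^{-(\delta+h_2(4\delta))m-1},\tag{2}$$
and it has size at most $4\delta k$. Put $r=\lceil m/5\rceil$ and choose $2r$ indices $i$ outside it. Let $Z$ be the matrix whose rows are the corresponding vectors $m^{-1/2}(s_1X_i(1),\dots,s_mX_i(m))$.

The eigenvalues $\xi_1\ge\dots\ge\xi_{2r}$ of $ZZ^T$ have sum at most $2r$. By the Gram determinant formula their product is at least $36^{-2r}$. The inequality of means gives $\xi_1\cdots\xi_r\le2^r$. Thus $\xi_r^r\ge\xi_{r+1}\cdots\xi_{2r}\ge2592^{-r}$.

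Let $\Pi$ project onto the span of the first $r$ right singular vectors of $Z$. For $Y,Y'\in V'$, every coordinate of $Z(Y-Y')$ has absolute value at most $2\delta$. Consequently
$$|\Pi(Y-Y')|^2\le2592\cdot8\delta^2r<r/16 .$$
By Theorem 3.2, $V'$ has density at most $2e^{-c_0m/5}$. This contradicts (2). □

Next we attach labels to the vectors and try to predict inner products by comparing labels. Fix positive integers $q,L$. A *label* is a sequence of $L$ binary words of length $q$. The set $\Lambda$ of *labelled vectors* $(X,\tau)$, with $X\in\{0,1\}^m$, has $2^\lambda$ elements, where
$$\lambda=m+qL .$$

Suppose that two labels satisfy $\tau_l\ne\rho_l$ for all $l$. Let $\pi_l$ be the longest common prefix of $\tau_l$ and $\rho_l$, and let $o_l$ be the next bit of $\tau_l$. Thus $o_l=1$ exactly when $\tau_l>\rho_l$ as binary numbers. We call $(\pi_l,o_l)_{l\le L}$ the *transcript* of the pair.

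A *test* consists of $s\in\{-1,1\}^m$, $w\in\mathbb R^L$, bits $\omega_1,\dots,\omega_L$, and integers $k_l\in\{0,\dots,q\}$ with $\sum_l2^{-k_l}\le\delta m/16$. The $l$-th entry of a transcript *costs* $0$ if $\pi_l$ is empty and $o_l=\omega_l$. Otherwise it costs $k_l+2|\pi_l|+2$, where $|\pi_l|$ is the length. The test *accepts* the pair $((X,\tau),(Y,\rho))$ if the transcript is defined, its total cost is at most $\delta m/8$, and
$$\Big|\langle X,Y\rangle_s-\sum_lw_lo_l\Big|\le\delta\sqrt m .$$
It *rejects* all other pairs.

**Proposition 5.2** *Let $m\ge\max(m_0,4/\delta)$, and let $U,V$ have density at least $2^{-\delta m/2}$. Give each element of $U$, and separately each element of $V$, an arbitrary label. Then every test rejects at least a fraction $\delta/2$ of $U\times V$.*

**Proof:** The sum of $2^{-\mathrm{cost}}$ over all transcripts is at most
$$\prod_l\Big(1+\sum_{t\ge0}2^{t+1}2^{-k_l-2t-2}\Big)=\prod_l(1+2^{-k_l})\le2^{\delta m/8}.$$
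Hence at most $2^{\delta m/4}$ transcripts have cost at most $\delta m/8$. The pairs with one such transcript form a rectangle $U'\times V'$, on which $\sum_lw_lo_l$ is constant. These rectangles are disjoint, and all pairs outside them are rejected.

The rectangles with fewer than $2^{-\delta m/2}|U||V|$ pairs together cover at most a fraction $2^{-\delta m/4}\le1/2$ of $U\times V$. In each of the others both sides have density at least $2^{-\delta m}$. By Proposition 5.1, more than a fraction $\delta$ of its pairs is rejected. □

A $p\times p$ matrix $M$ is a *comparison matrix* if $M(i,j)=\vartheta(a_i-b_j)$ for some real numbers $a_i,b_j$. For $\eta\in[0,1]$ we call it *$\eta$-flat* if it becomes constant or empty after deletion of at most $\eta p$ rows and at most $\eta p$ columns.

The next proposition replaces the exponentially large sets $U,V$ by a short list of vectors. The idea is that labels which work on a random list can be extended, one side at a time, to sets of large density.

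**Proposition 5.3** *There are $\kappa>0$ and an integer $m_1$ such that, whenever $m\ge m_1$, $p=2^{q-1}$ and $(m+qL)^2\le\kappa mp$, some $X_1,\dots,X_p\in\{0,1\}^m$ have the following property. Let $M_1,\dots,M_L$ be comparison matrices, where $M_l$ is $\eta_l$-flat and $\sum_l\eta_l^{2/3}\le\kappa m$. Then for all $s\in\{-1,1\}^m$ and $w\in\mathbb R^L$, more than $\kappa p^2$ pairs $(i,j)$ satisfy*
$$\Big|\langle X_i,X_j\rangle_s-\sum_lw_lM_l(i,j)\Big|>\delta\sqrt m .\tag{3}$$

**Proof:** *Choice of the vectors.* By a *rejection relation* we mean the set $Q\subseteq\Lambda\times\Lambda$ of pairs rejected by a test, or the transpose of this set. There are at most $2^{2\lambda}$ choices of $s$, $(\omega_l)$ and $(k_l)$. The vector $w$ affects $Q$ only through the signs of the affine functions
$$w\cdot o-t\pm\delta\sqrt m,\qquad o\in\{0,1\}^L,\quad t\in\{-m,\dots,m\}.$$
By (1), there are $2^{O(\lambda^2)}$ rejection relations.

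Put $\beta=\delta/64$ and $T=\lceil\lambda/\beta^2\rceil$. Let $\mathcal G$ be the family of all sets
$$\big\{X:\ \text{for some label }\tau,\ ((X,\tau),z_t)\in Q\text{ for at most }T_0\text{ indices }t\le T\big\},\tag{4}$$
where $Q$ is a rejection relation, $z_1,\dots,z_T\in\Lambda$ and $T_0\in\{0,\dots,T\}$. Then $|\mathcal G|\le2^{C\lambda^2}$ for a constant $C$ independent of $\kappa$.

Choose $X_1,\dots,X_p$ independently and uniformly. A given set of density below $2^{-\delta m/2}$ contains $X_i$ for at least half of the indices with probability at most $2^p2^{-\delta mp/4}$. Take $\kappa<\delta/(8C)$ and $m_1\ge\max(m_0,8/\delta)$. By the union bound we can fix the vectors so that every member of $\mathcal G$ containing at least half of them has density at least $2^{-\delta m/2}$.

*Extension of labels.* We claim the following. Let $Q$ be a rejection relation, $\nu$ a distribution on $\Lambda$, and $\beta\le\theta\le4\beta$. For $z'\in\Lambda$ put $r(z')=\nu\{z:(z',z)\in Q\}$. If the $X_i$ can be labelled so that the average of $r$ over them is at most $\theta$, then some set of density at least $2^{-\delta m/2}$ can be labelled so that $r\le4\theta$ on it.

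To prove this, note that $2^\lambda\cdot2e^{-2\beta^2T}<1$. By Hoeffding's inequality there are $z_1,\dots,z_T$ such that, for every $z'\in\Lambda$, the fraction of $t$ with $(z',z_t)\in Q$ is within $\beta$ of $r(z')$. At least half of the labelled $X_i$ have $r\le2\theta$. They belong to the set (4) with $T_0=\lfloor(2\theta+\beta)T\rfloor$, so this set has the required density. Each of its elements has a label with $r\le2\theta+2\beta\le4\theta$. The claim follows.

*A test from the matrices.* Suppose that for some $M_l$, $s$ and $w$ as in the statement, (3) holds for at most $\kappa p^2$ pairs. For each $l$, sort the $2p=2^q$ numbers $a_i,b_j$ defining $M_l$ in increasing order, with the $b$'s first in case of ties. Assign to each row and column its position, written as a $q$-bit word. This labels the $X_i$ once as rows and once as columns. The transcript of row $i$ and column $j$ is always defined, and $o_l=M_l(i,j)$.

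Let $\omega_l$ be the constant value of $M_l$ after the deletions, chosen arbitrarily if nothing remains. The number of row words beginning with $1-\omega_l$ equals the number of column words beginning with $\omega_l$. This number is at most $\eta_lp$, since otherwise some undeleted entry would equal $1-\omega_l$. So for uniform $(i,j)$, with probability at least $1-2\eta_l$ the prefix $\pi_l$ is empty and $o_l=\omega_l$. Only $2^{q-t}$ words have a given prefix of length $t$. Therefore, for $t\ge1$,
$$\Pr(|\pi_l|\ge t)\le\min(2\eta_l,2^{1-t})\le2\eta_l^{2/3}2^{-t/3},$$
and $\mathbb E|\pi_l|\le8\eta_l^{2/3}$.

Put $k_l=\min(q,\lceil\log(1/\eta_l)\rceil)$, with $k_l=q$ if $\eta_l=0$. Then
$$\sum_l2^{-k_l}\le\sum_l\eta_l+\frac L{2p}\le2\kappa m,$$
so for $\kappa\le\delta/32$ we have defined a test. The expected cost of the $l$-th entry is zero if $\eta_l=0$, and otherwise is at most
$$2\eta_l\big(\log(1/\eta_l)+3\big)+16\eta_l^{2/3}\le26\eta_l^{2/3}.$$
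By Markov's inequality the test rejects at most a fraction $\kappa+208\kappa/\delta$ of the pairs $(i,j)$. We take $\kappa$ so small that this is at most $\beta$.

*Two extensions.* Apply the claim with $\theta=\beta$ and $\nu$ uniform on the labelled columns. We obtain a labelled set $U$ whose pairs with the columns are rejected with probability at most $4\beta$. Apply the claim again, to the transposed relation and the labelled columns, with $\theta=4\beta$ and $\nu$ uniform on the labelled set $U$. We obtain a labelled set $V$ such that at most a fraction $16\beta=\delta/4$ of $U\times V$ is rejected. Both sets have density at least $2^{-\delta m/2}$, which contradicts Proposition 5.2. □

## 6 Lower bounds on rates of approximation by perceptron networks

Let $d=2p$, and let $e_1,\dots,e_d$ be the unit vectors. For $1\le i,j\le p$ define the second difference
$$\Delta_{ij}g(x)=g(x)-g(x\oplus e_i)-g(x\oplus e_{p+j})+g(x\oplus e_i\oplus e_{p+j}).$$
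In probabilities and expectations, $x,i,j$ are independent and uniform.

**Proposition 6.1** *For every Heaviside perceptron $h$ there is a function $\eta:\{0,1\}^d\to[0,1]$ such that:*

*(i) for every $x$, the matrix $(\Delta_{ij}h(x))_{i,j}$ is a signed sum of four $\eta(x)$-flat comparison matrices;*

*(ii) $\Pr(\eta(x)\ge y)\le5/\sqrt{yp}$ for $0<y\le1$, and $\mathbb E\,\eta(x)^{2/3}\le20/\sqrt p$;*

*(iii) $\Pr\big(\eta(x)<y\text{ and }\Delta_{ij}h(x)\ne0\big)\le40y/\sqrt p$ for $0<y\le1$.*

**Proof:** Write $h(x)=\vartheta(v\cdot x+b)$ with $v\cdot x+b\ne0$ on the cube. Put
$$S(x)=\{k:\ |v_k|\ge|v\cdot x+b|/2\},\qquad\eta(x)=\min(1,|S(x)|/p).$$

(i) In each of the four terms of $\Delta_{ij}h(x)$, the argument of $\vartheta$ is a function of $i$ plus a function of $j$. So each term is a comparison matrix. If $i,p+j\notin S(x)$, all four values of $h$ equal $h(x)$.

(ii) Let $a$ be the $\lceil yp\rceil$-th largest of the numbers $|v_k|$. If $\eta(x)\ge y$, then $0<|v\cdot x+b|\le2a$. Cover $[-2a,2a]$ by five half-open intervals of length $a$ and apply Theorem 3.1. This gives the tail bound. Integrating it gives $\mathbb E\eta^{2/3}\le20/\sqrt p$, and also $\mathbb E\eta\le10/\sqrt p$.

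(iii) Let $S^*$ consist of $\lfloor yp\rfloor$ indices with the largest $|v_k|$. If $\eta(x)<y$, then $S(x)\subseteq S^*$. So the event in question requires $p+j\in S^*$ or $i\in S^*$, and each of these has probability at most $y$.

Fix $j$. If $\Delta_{ij}h(x)\ne0$, then flipping coordinate $i$ changes $h$ at $x$ or at $x\oplus e_{p+j}$. Hence $i\in S(x)\cup S(x\oplus e_{p+j})$, which has probability at most $2\mathbb E\eta\le20/\sqrt p$ over $x$ and $i$. The same holds with the roles of $i$ and $j$ exchanged. Adding the two cases proves (iii). □

We can now determine the order of the worst-case error.

**Theorem 6.2** *There is $c>0$ such that for all $d\ge2$ and $1\le n\le cd/\log d$,*
$$\frac c{\sqrt{1+n/\sqrt d}}\le\mathcal E(d,n)\le\frac4{\sqrt{1+n/\sqrt d}} .$$

**Proof:** The upper bound is Corollary 4.3. For the lower bound, fix $\alpha>0$ with
$$100\alpha\le1,\qquad400\alpha\le\kappa,\qquad200\alpha+5\alpha/\delta^2\le\kappa .$$
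First let $d=2p=2^q$, and let $m$ be an integer with $m_1\le m\le\alpha\sqrt d/\log d$. We show that
$$n\le\alpha m\sqrt p\quad\text{implies}\quad\mathcal E(d,n)\ge\sqrt{\alpha/m}.\tag{5}$$

Put $L=\lceil m^{3/2}\rceil$. Then $(m+qL)^2\le9m^3q^2\le18\alpha^2mp\le\kappa mp$, so Proposition 5.3 supplies vectors $X_1,\dots,X_p$. For $k\le m$, let $u_k\in\{0,1\}^d$ have the value $X_i(k)$ in both coordinates $i$ and $p+i$, for each $i\le p$. Put
$$f=\frac1m\sum_{k=1}^m\chi_{u_k}.$$
Then $B_f=1$. Since $\Delta_{ij}\chi_{u_k}(x)=4\chi_{u_k}(x)X_i(k)X_j(k)$, we have
$$\frac m4\Delta_{ij}f(x)=\langle X_i,X_j\rangle_{s(x)},\qquad s(x)=(\chi_{u_k}(x))_{k\le m}.\tag{6}$$

Suppose that $g=\sum_{l\le n}w_lh_l$ satisfies $\|f-g\|^2\le\alpha/m$, where $n\le\alpha m\sqrt p$. Let $\eta_l$ be the function given by Proposition 6.1 for the perceptron $h_l$. Call $h_l$ *active* at $x$ if $\eta_l(x)\ge1/m$. Consider four nonnegative functions of $x$:

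1. The number of active units has mean at most $5\alpha m^{3/2}$, by (ii).
2. The sum $\sum_l\eta_l(x)^{2/3}$ has mean at most $20\alpha m$, by (ii).
3. The fraction of pairs $(i,j)$ with $\Delta_{ij}h_l(x)\ne0$ for some inactive unit has mean at most $40\alpha$, by (iii).
4. The fraction of pairs with $\frac m4|\Delta_{ij}(f-g)(x)|>\delta\sqrt m$ has mean at most $\alpha/\delta^2$. This follows from Markov's inequality and $\mathbb E|\Delta_{ij}(f-g)(x)|^2\le16\|f-g\|^2$.

By Markov's inequality there is a point $x$ at which none of the four exceeds five times the stated bound. Fix such a point.

By (i), the contribution of the active units to $\frac m4\Delta_{ij}g(x)$ is a linear combination of at most $100\alpha m^{3/2}\le L$ comparison matrices. The $2/3$-th powers of their flatness parameters sum to at most $400\alpha m\le\kappa m$. We add zero matrices, which are $0$-flat, to make their number $L$. By (6), this combination is within $\delta\sqrt m$ of $\langle X_i,X_j\rangle_{s(x)}$ except on a fraction $200\alpha+5\alpha/\delta^2\le\kappa$ of the pairs. This contradicts Proposition 5.3 and proves (5).

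For general $d$, let $d'\in(d/2,d]$ be a power of two and put $m=\max(m_1,\lceil2n/(\alpha\sqrt d)\rceil)$. Then $n\le\alpha m\sqrt{d'/2}$ and $m=O(1+n/\sqrt d)$. If $c$ is small enough, the hypothesis $1\le n\le cd/\log d$ forces $d$ to be large and gives $m\le\alpha\sqrt{d'}/\log d'$. Hence $\mathcal E(d,n)\ge\mathcal E(d',n)\ge\sqrt{\alpha/m}$. □

For wider networks the same rate holds up to a logarithm. We compose a hard function of few variables with parities of blocks, as in the treatment of Andreev's function in [8].

**Theorem 6.3** *There is $c'>0$ such that for all $d\ge1$ and $1\le n\le2^{d/3}$, with $K=1+n/\sqrt d$,*
$$\mathcal E(d,n)\ge\frac{c'}{\sqrt K\,\log(2K)} .$$

**Proof:** Since $n<2^d$, the set $\mathcal P_d^n(\vartheta)$ is a finite union of proper subspaces, and $\mathcal E(d,n)>0$. So we may assume that $d$ is large. Let $r$ be the least positive integer with $2^r>180C_0Kr^2$, and put $m=2^r$. Then $r=O(\log(2K))$, $m\le360C_0Kr^2$ and $2r\le d$. Put $N=\lfloor6C_0rK\rfloor$, so that $N<m/(30r)$.

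Identify $\{0,1\}^r$ with the field of $m$ elements. For each of the $2^{mr/2}$ polynomials $\varphi$ of degree less than $m/2$ over this field, define a function of $2r$ variables by
$$F_\varphi=\frac1m\sum_{u\in\{0,1\}^r}\chi_{(u,\varphi(u))}.$$
Each has norm $m^{-1/2}$. Distinct polynomials agree at fewer than $m/2$ points, so these functions are at mutual distance at least $m^{-1/2}$.

A subspace of dimension at most $N$ is within $1/(4\sqrt m)$ of at most $5^N$ of them. Indeed, their projections are $1/(2\sqrt m)$-separated and lie in a ball of radius $m^{-1/2}$, and we compare volumes. By (1), there are at most $2^{12r^2}$ Heaviside perceptrons as functions on $\{0,1\}^{2r}$. Since
$$2^{12r^2N}5^N\le2^{15r^2N}<2^{mr/2},$$
some $F=F_\varphi$ is at distance more than $1/(4\sqrt m)$ from $\mathcal P_{2r}^N(\vartheta)$.

Let $d'=2r\lfloor d/(2r)\rfloor\ge d/2$, and divide $d'$ variables into $2r$ equal blocks. Let $f$ be $F$ applied to the parities of the blocks. Then $B_f=1$. Take $g\in\mathcal P_{d'}^n(\vartheta)$ and restrict both functions as in Theorem 3.3. The expected squared error is $\|f-g\|^2$, and the expected number of nonconstant units is at most $3C_0rn/\sqrt d$.

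By Markov's inequality, some restriction has error at most $2\|f-g\|$ and at most $6C_0rn/\sqrt d$ nonconstant units. Merging the constant units into one leaves at most $N$ units. The restricted $f$ equals $F$ up to negations of variables, and negations preserve $\mathcal P_{2r}^N(\vartheta)$. Hence $\|f-g\|>1/(8\sqrt m)$, and the theorem follows from $\mathcal E(d,n)\ge\mathcal E(d',n)$. □

These estimates determine the size of the hidden layer. Let $n(d,B,\varepsilon)$ be the least number of Heaviside perceptrons that suffices to approximate, within $\varepsilon$ in the norm $\|\cdot\|$, each $f:\{0,1\}^d\to\mathbb R$ with $B_f\le B$.

**Corollary 6.4** *There are $c_1,C_1,\varepsilon_0>0$ such that the following holds for $d\ge2$. If $d^{-1/4}\sqrt{\log d}\le\varepsilon/B\le\varepsilon_0$, then*
$$c_1\frac{\sqrt d\,B^2}{\varepsilon^2}\le n(d,B,\varepsilon)\le C_1\frac{\sqrt d\,B^2}{\varepsilon^2}.$$
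*If $2^{-d/7}\le\varepsilon/B\le\varepsilon_0$, the same holds with the left side divided by $\log^2(B/\varepsilon)$.*

**Proof:** By scaling let $B=1$. The upper bound follows from Theorem 4.2. For the lower bounds put
$$n=\lfloor c_1\sqrt d/\varepsilon^2\rfloor\qquad\text{and}\qquad n=\big\lfloor c_1\sqrt d/(\varepsilon^2\log^2(1/\varepsilon))\big\rfloor,$$
respectively. The case $n=0$ is trivial. Otherwise, for small $c_1$ and $\varepsilon_0$, Theorem 6.2 applies in the first case and Theorem 6.3 in the second, and each gives $\mathcal E(d,n)>\varepsilon$. □

## 7 Conclusion

Functions of $d$ boolean variables with $B_f\le B$ can be approximated by $n$ sigmoidal perceptrons with error $O(Bd^{1/4}/\sqrt n)$ under any distribution. In the number of hidden units, this replaces the factors $d^2$ of [6] and $d$ of [9] by $\sqrt d$. For Heaviside networks and uniform inputs, the rate is exact up to constants when $\sqrt d\le n\le cd/\log d$, and up to one logarithm when $\sqrt d\le n\le2^{d/3}$. Thus no estimate valid for all sigmoidal functions can have a smaller order.

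We have not decided whether the logarithm can be removed for wide networks, or whether the lower bounds hold for a particular smooth sigmoid. The optimality of the bound $O(d^{3/2}B_f^2/\varepsilon^2)$ for the maximum error also remains open.
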